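# A Noise Barrier for Dictionary Learning in Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a patch dictionary can make up for the missing phases in classical Fourier phase retrieval. The image consists of $p$ nonoverlapping patches with independent, symmetric, sub-Gaussian coefficients in an arbitrary dictionary. Gaussian noise is added, and the squared modulus of the discrete Fourier transform is recorded without oversampling. We prove that above a noise level that does not depend on $p$, the entire pattern has bounded $\chi^2$-divergence from that of a Gaussian texture with the same patch covariance. In this regime, dictionaries with equal covariance cannot be told apart reliably. Moreover, every estimator has vanishing correlation with all shifts and reflections of the centered image, even if the dictionary is known. At every noise level, for coefficients with nonnegative excess kurtosis, we also show that polynomials of degree $o(p^{1/4})$ cannot separate the data from Gaussian textures. The main tool is a new comparison inequality for quadratic forms whose error can stay bounded as the dimension grows.

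**Index Terms**—Phase retrieval, dictionary learning, information-theoretic limits, low-degree polynomials

## I. Introduction

Phase retrieval from Fourier magnitudes is ill-posed unless something is known about the image. One of the most successful image priors states that small patches are sparse in a dictionary, which can be learned from the degraded image itself [2]. Tillmann, Eldar and Mairal [1] brought this prior to phase retrieval with their DOLPHIn algorithm. For Gaussian and coded diffraction measurements, they observed large gains under heavy noise and little oversampling.

Their paper closes with two questions. The first, which they single out as perhaps the most important, is whether a learned dictionary also helps with plain Fourier magnitudes. The second is how much is lost, relative to linear measurements, by discarding the phases.

There is a natural reason for optimism. The dictionary has a fixed number of parameters, while the number $p$ of patches grows with the image. When phases are available, a large enough image therefore overcomes any amount of noise.

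In this work, we show that this reasoning fails for Fourier magnitudes. We study nonoverlapping patches with independent, symmetric, sub-Gaussian coefficients, Gaussian noise before the modulus, and no oversampling. Above a noise level independent of $p$, the following hold.

- The whole pattern carries only a bounded amount of information beyond the patch covariance (Theorem 4). With phases, this information is proportional to $p$.
- For coefficients with nonnegative excess kurtosis, two dictionaries with equal covariance become asymptotically indistinguishable after an arbitrarily small random perturbation (Theorem 6). The pixel basis and the cosine basis are an example.
- No estimator achieves a nonvanishing correlation with the centered image, even with the dictionary given and with shifts and reflections allowed (Theorem 7).

These statements apply to all algorithms, regardless of running time. At small noise, exhaustive search does detect sufficiently sparse patches in a full-rank dictionary (Proposition 8). Polynomials of degree $o(p^{1/4})$ fail to do so at any noise level, again for nonnegative excess kurtosis (Theorem 9).

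Section II reviews earlier work and sets up the model. Section III establishes the information barrier, Section IV treats smaller noise, and Section V concludes. The longer proofs are in the appendices.

## II. Dictionary Learning from a Diffraction Pattern

### A. Prior and Related Work

Recovery from non-oversampled Fourier magnitudes is known as crystallographic phase retrieval [3]. Edidin and Suresh [4] proved uniqueness for signals that are sparse in a generic basis. Bendory, Dym, Edidin and Suresh [5] treated semi-algebraic priors in generic position. Both works concern exact data. Zhang and Zhang [6] proved stability results on random supports of sublinear size. Elser, Lan and Bendory [7] observed that the running time of iterative methods grows exponentially on denser instances.

Noise and sampling thresholds below which no estimator correlates with the signal are known for Gaussian measurement matrices [8], and have been studied for rotationally invariant ones [9]. Those arguments draw on the randomness of the matrix, which the Fourier transform lacks.

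That Fourier magnitudes of random objects look Gaussian is an old observation, going back to Wilson [10]. Rigorous versions concern the empirical distribution of the coefficients [11] or moments of particular functionals [12]. Random-phase texture synthesis [13] rests on a related idea. Such results do not exclude that some complicated function of all magnitudes reveals the image. We are not aware of an earlier bound that does.

Our proofs borrow several ideas:

- the second-moment method for likelihood ratios, as in [14];
- the low-degree framework [16] and its use with invariant polynomials [17];
- moment matching by Gaussian quadrature [18].

Proposition 3 is in the spirit of the prediction of Marinari, Parisi and Ritort [15] that a spin system with deterministic orthogonal couplings behaves like a random one at high temperature.

### B. The Patch Model

The image has $N_1\times N_2$ pixels with $N_i=s_ip_i$. It is divided into $p=p_1p_2$ patches of $s=s_1s_2$ pixels each, indexed by $H=\mathbb Z_{p_1}\times\mathbb Z_{p_2}$. We put $N=sp$ and identify images with vectors in $\mathbb R^H\otimes\mathbb R^s$.

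Let $D\in\mathbb R^{s\times n}$ be any dictionary, with atoms $d_j$, and let $\hat D=I_p\otimes D$. With $F$ the unitary two-dimensional Fourier transform, we observe

$$Y=|F(\bar x+w)|^2,\qquad w=x+\sigma z,\qquad x=\hat Da. \tag{1}$$

Here $z$ is standard Gaussian and independent of $a$, and the background $\bar x$ repeats one fixed patch. The term $\sigma z$ can be read as noise in the field. It can also be read as the deviation of the patches from exact sparsity, which DOLPHIn penalizes quadratically. Further noise on $Y$, as in [1], can only remove information.

The coefficients $a_{hj}$ are independent copies of a symmetric variable $a_0$ such that, for some $K\ge1$,

$$\mathbb Ea_0^2=1,\qquad \mathbb Ea_0^{2m}\le K^m(2m-1)!!\quad(m\ge1). \tag{2}$$

The excess kurtosis is $\kappa=\mathbb Ea_0^4-3$. For example, a normalized Bernoulli–Gaussian variable that is nonzero with probability $\theta$ has $K=1/\theta$ and $\kappa=3/\theta-3$.

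Let $P$ be the law of $Y$, and let $Q$ be its law when $a$ is standard Gaussian instead. Thus $Q$ describes a texture without sparsity, and it depends on $D$ only through $DD^\top$. More generally, $Q_\nu$ denotes the law of $Y$ when the $a_{hj}\sim\mathcal N(0,\nu_j)$ are independent.

For $\sigma>0$, define

$$\Sigma=DD^\top+\sigma^2I,\qquad \Gamma=D^\top\Sigma^{-1}D,\qquad \varepsilon=K^4\operatorname{tr}\Gamma^4\le sK^4\Big(\frac{\|D\|}{\sigma}\Big)^8. \tag{3}$$

Our noise condition is

$$\varepsilon\le c_0, \tag{4}$$

where $c_0>0$ is a sufficiently small absolute constant. It does not involve the image size.

Matrix norms without subscript are spectral norms. Limits are taken as $p\to\infty$ with the patch model and $\sigma$ fixed. The constants $c,C$ may change from line to line.

## III. The Information Barrier

### A. Averaging over the Phases

Let $S^t$ be the cyclic shift by $t$ on $\mathbb R^H$, and let $\mathcal T$ be the compact group of real orthogonal matrices of the form $U=\sum_tu_tS^t$. It acts on images by $U\otimes I_s$ and on codes by $U\otimes I_n$. We write $\mathbb E_U$ for the Haar average.

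On images, $U$ is an orthogonal convolution, so it preserves Fourier magnitudes. The subgroup $\mathcal T_0=\{U:U\mathbf 1=\mathbf 1\}$ also fixes $\bar x$. Hence $Y$ is a $\mathcal T_0$-invariant function of $w$. Note that $\mathcal T=\mathcal T_0\cup(-\mathcal T_0)$.

The measure $\gamma=\mathcal N(0,I_p\otimes\Sigma)$ is $\mathcal T$-invariant. Let $L$ be the density of $w$ with respect to $\gamma$, and put $\bar L(w)=\mathbb E_UL(Uw)$. Since $L$ is even, averaging over $\mathcal T_0$ gives the same function. Norms of functions of $w$ are taken in $L^2(\gamma)$.

For a symmetric matrix $M$ with $\|M\|<1$, let $\ell_M$ be the density of $\mathcal N(0,I+M)$ with respect to $\mathcal N(0,I)$.

**Lemma 1.** *Let $a'$ be an independent copy of $a$. Then*

$$1+\chi^2(P\|Q)\le\|\bar L\|^2=\mathbb E_U\,\mathbb E\,\ell_{M_U}(a,a'),\qquad M_U=\begin{pmatrix}0&U^\top\otimes\Gamma\\U\otimes\Gamma&0\end{pmatrix}.$$

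*Proof:* The map $w\mapsto Y$ sends $\bar L\gamma$ to $P$ and $\gamma$ to $Q$, so the inequality follows by data processing.

Let $L_a$ be the density of $\mathcal N(\hat Da,\sigma^2I)$ with respect to $\gamma$. Then $L=\mathbb E_aL_a$, and

$$\|\bar L\|^2=\mathbb E_U\mathbb E_{a,a'}\int L_a(w)L_{a'}(Uw)\,d\gamma(w).$$

By Bayes' rule, $a\mapsto L_a(w)$ is the posterior density of the code in the Gaussian model, relative to $\mathcal N(0,I)$. The integral is therefore the relative density of the following pair: draw $w\sim\gamma$, then draw $a$ and $a'$ independently from the Gaussian posteriors given $w$ and $Uw$.

This pair is jointly Gaussian with standard marginals. The posterior mean is $(I\otimes D^\top\Sigma^{-1})w$, so $\mathbb Ea'a^\top=U\otimes\Gamma$. Thus the integral equals $\ell_{M_U}(a,a')$. ∎

A typical $U$ has entries of order $p^{-1/2}$. We measure this by

$$\Xi(U)=\sum_{h,h'}U_{hh'}^4=p\|u\|_4^4.$$

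**Lemma 2.** *For $\beta\in\mathbb R^H$, we have $\mathbb E_Ue^{\langle\beta,u\rangle}\le e^{\|\beta\|^2/p}$. Moreover, $\mathbb E_Ue^{\lambda\Xi}\le1+C\lambda$ for $0\le\lambda\le c$, with absolute constants $c,C$.*

*Proof:* Let $g\in\mathbb R^H$ be standard Gaussian, and put

$$W=p^{-1/2}\sum_tg_tS^t. \tag{5}$$

Up to conjugate symmetry, the eigenvalues of $W$ are independent standard Gaussians. They are real at the real characters of $H$ and complex otherwise. In the polar decomposition $W=U|W|$, the factor $U$ is therefore Haar distributed on $\mathcal T$ and independent of $|W|$.

The eigenvalues of $\mathbb E|W|$ are $\sqrt\pi/2$ or $\sqrt{2/\pi}$. So $A=(\mathbb E|W|)^{-1}$ has norm at most $\sqrt2$, and

$$u=p^{-1/2}\,\mathbb E[Ag\mid U].$$

Jensen's inequality gives the first claim.

The function $\|Ag\|_4$ is $\sqrt2$-Lipschitz and has mean at most $(12p)^{1/4}$. By Jensen's inequality and Gaussian concentration,

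$$\mathbb E\,\Xi^m\le p^{-m}\,\mathbb E\|Ag\|_4^{4m}\le C^m(1+m^2/p)^m.$$

We use this for $m\le p$ and the trivial bound $\Xi\le p$ for $m>p$. In both cases $\mathbb E\,\Xi^m\le(Cm)^m$. Summing the exponential series proves the second claim. ∎

### B. A Gaussian Comparison Inequality

If $a$ is standard Gaussian, then $\mathbb E\ell_M(a)=1$. For sub-Gaussian $a$, the Hanson–Wright inequality bounds $\log\mathbb E\ell_M(a)$ by a multiple of $\|M\|_F^2$. For $M_U$ this is of order $p$, which is too large. We replace it by

$$\Phi(M)=\sum_i|M_{ii}|^2+\sum_{i,j}|M_{ij}|^4.$$

**Proposition 3.** *There are absolute constants $c_1,C_1>0$ with the following property. If $a$ has i.i.d. symmetric entries satisfying (2), and $M$ is real symmetric with $K\|M\|\le c_1$, then*

$$\mathbb E\,\ell_M(a)\le\exp\big(C_1\Phi(KM)\big).$$

The proof has two steps. First, each entry of $a$ is represented, at the level of moments, as a Gaussian with a random complex variance. This turns the expectation into the mean of $\det(I-ZM)^{-1/2}$ for a centered diagonal matrix $Z$. Second, the entries of $Z$ are switched on gradually, and $\Phi$ of the resolvent serves as a Lyapunov function. Appendix A gives the details.

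### C. A Bound Independent of the Image Size

**Theorem 4.** *There is an absolute constant $C$ such that, under (1), (2) and (4),*

$$\chi^2(P\|Q)\le C\varepsilon\qquad\text{for all }p_1,p_2.$$

*Proof:* We have $K\|M_U\|=K\|\Gamma\|\le\varepsilon^{1/4}$, and $M_U$ has zero diagonal. Also $\sum_{j,l}\Gamma_{jl}^4\le\sum_j((\Gamma^2)_{jj})^2\le\operatorname{tr}\Gamma^4$. Hence $\Phi(KM_U)\le2\varepsilon\,\Xi(U)$. Lemma 1, Proposition 3 and Lemma 2 now give

$$1+\chi^2(P\|Q)\le\|\bar L\|^2\le\mathbb E_Ue^{2C_1\varepsilon\Xi}\le1+C\varepsilon. \tag{6}$$

∎

This quantifies the cost of losing the phases. Fix $D$ and $D'$ with $DD^\top=D'D'^\top$. They share the same $Q$ and the same $\varepsilon$. For $T$ independent images, the divergence from $Q^{\otimes T}$ is at most $e^{CT\varepsilon}-1$. As $\sigma$ grows, telling $D$ from $D'$ thus requires at least of order $\sigma^8$ *images*, however large they are.

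With phases, one observes $w$, whose patches have fourth cumulant tensor $\kappa\sum_jd_j^{\otimes4}$. If the two tensors differ, empirical fourth moments distinguish the dictionaries from $O(\sigma^8)$ *patches*. They do differ whenever $\kappa\ne0$ and $D,D'$ are bases that are not signed permutations of each other [19]. For this task, an entire diffraction pattern is worth at most a constant number of patches.

The order $\sigma^{-8}$ in Theorem 4 is exact when $\kappa\ne0$, $D\ne0$ and $\bar x=0$. Indeed, $f=(\|w\|^2-p\operatorname{tr}\Sigma)^2$ is then a function of $Y$, and

$$\mathbb E_Pf-\mathbb E_Qf=p\kappa\sum_j\|d_j\|^4,\qquad \mathbb E_Qf^2\le60p^2(\operatorname{tr}\Sigma^2)^2.$$

The Cauchy–Schwarz inequality gives the matching lower bound.

For tight frames, photon noise alone produces the same barrier.

**Corollary 5.** *Let $DD^\top=I$. Suppose we observe independent Poisson counts with means $\lambda|F\hat Da|^2$, so that a pixel receives $\lambda$ photons on average. If $4sK^4\lambda^2\le c_0$, the $\chi^2$-divergence from the Gaussian model is at most $CsK^4\lambda^2$ for every image size.*

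*Proof:* Merging the counts at opposite frequencies loses no information. In the Gaussian model, the merged rates are independent Gamma variables with shape $1$ or $1/2$ and scale $2\lambda$. The singular functions of the Poisson channel are then the orthonormal Laguerre polynomials $\mathcal L_m$. The singular values are $\varrho^m$, where $\varrho^2=2\lambda/(1+2\lambda)$ [20].

The channel in (1), with $\bar x=0$ and $1/(1+\sigma^2)=\varrho$, has the same singular functions and values. This is because it is an Ornstein–Uhlenbeck operator restricted to radial functions.

In both cases, $1+\chi^2$ is the mean over two independent images of the product, over frequencies, of $\sum_m\varrho^{2m}\mathcal L_m(r)\mathcal L_m(r')$. Here $r,r'$ are the two noiseless intensities. The divergences thus coincide, and Theorem 4 applies with $\varepsilon=sK^4\varrho^4\le4sK^4\lambda^2$. ∎

### D. Consequences for the Dictionary and the Image

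The bounded information that remains is hidden in fluctuations of order $p^{-1/2}$ of the empirical patch covariance. It disappears once the true covariance is uncertain, as it is when the dictionary has to be learned.

**Theorem 6.** *Assume (2) and $\kappa\ge0$, and let $DD^\top=D'D'^\top$. Let $B$ be an unobserved random $s\times s$ matrix, independent of $a$ and $z$, with a fixed Lebesgue density. Suppose that $BD$ satisfies (4) almost surely. Then the total variation distance between the laws of $Y$ under the dictionaries $BD$ and $BD'$ tends to zero.*

The matrix $B$ may be as close to the identity as desired. The proof splits $\bar L$ into Hermite components of high and low degree. The former are controlled by (6) and the latter by Theorem 9 below. We defer it to Appendix C.

We turn to the image. Let $\mathcal G$ be the group generated by the cyclic pixel shifts and the point reflection, so that $|\mathcal G|\le2N$.

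**Theorem 7.** *Assume (2), (4) and $D\ne0$. Let $\hat x(Y)$ be any unit-norm estimator, which may depend on $D$, $\sigma$, $\bar x$ and the coefficient law. For every $\eta>0$, with probability tending to one,*

$$\max_{R\in\mathcal G}\frac{|\langle\hat x,Rx\rangle|}{\|x\|}\le p^{-1/4+\eta}.$$

With phases, by contrast, $w$ itself has a constant correlation with $x$.

*Proof:* We give the estimator the $\mathcal T_0$-orbit $\mathcal O$ of $w$, which determines $Y$. Under $\mathbb E^*$, let $a'$ be a conditionally independent copy of $a$ given $\mathcal O$, and put $x'=\hat Da'$.

The posterior density of $a$ relative to its prior is $\mathbb E_{U\in\mathcal T_0}L_a(Uw)/\bar L(w)$. Fix $\rho>0$ and let $\mathcal A=\{\bar L(w)\ge\rho\}$. This event depends only on $\mathcal O$ and has probability at least $1-\rho$. The computation in Lemma 1 shows that, for $\phi\ge0$,

$$\mathbb E^*[\phi(a,a')\mathbf 1_{\mathcal A}]\le\frac2\rho\,\mathbb E_U\mathbb E\big[\phi(a,a')\,\ell_{M_U}(a,a')\big], \tag{7}$$

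where $a,a'$ are independent on the right.

Take $\phi=\exp(\pm\langle x',Rx\rangle/\sqrt p)$ with $R\in\mathcal G$. Its logarithm is half the quadratic form of

$$\Theta=\pm p^{-1/2}\begin{pmatrix}0&\hat D^\top R^\top\hat D\\\hat D^\top R\hat D&0\end{pmatrix}.$$

Uniformly in $R$, we have $\|\Theta\|=O(p^{-1/2})$, $\|\Theta\|_F=O(1)$ and $\operatorname{tr}\Theta=0$. Define $M'$ by $(I+M')^{-1}=(I+M_U)^{-1}-\Theta$. Then

$$\phi\,\ell_{M_U}=\det\big(I-(I+M_U)\Theta\big)^{-1/2}\,\ell_{M'}.$$

We bound the two factors separately.

- The determinant factor is $\exp(\frac12\operatorname{tr}(M_U\Theta)+O(1))$. The trace term equals $\langle\beta,u\rangle$ for a fixed vector $\beta$. Since $\|\sum_tu_tS^t\|_F=\sqrt p\,\|u\|$ for all $u$, we have $\|\beta\|=O(\sqrt p)$.
- The difference $M'-M_U=(I+M')\Theta(I+M_U)$ has spectral norm $o(1)$ and Frobenius norm $O(1)$. So Proposition 3 applies to $M'$, and $\Phi(KM')\le16\varepsilon\,\Xi(U)+O(1)$.

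By the Cauchy–Schwarz inequality and Lemma 2, the right side of (7) is $O(1/\rho)$. Hence, for every even $q$,

$$\mathbb E^*[\langle x',Rx\rangle^q\mathbf 1_{\mathcal A}]\le C_q\,\rho^{-1}p^{q/2}.$$

Let $V=\sum_{R\in\mathcal G}\mathbb E[(Rx)^{\otimes q}\mid\mathcal O]$. As $\hat x^{\otimes q}$ is a unit vector determined by $\mathcal O$,

$$\mathbb E\big[\max_R\langle\hat x,Rx\rangle^q\mathbf 1_{\mathcal A}\big]\le\mathbb E\big[\|V\|\mathbf 1_{\mathcal A}\big]\le\Big(\sum_{R,R'}\mathbb E^*[\langle R'x',Rx\rangle^q\mathbf 1_{\mathcal A}]\Big)^{1/2}\le C_q\,\rho^{-1/2}p^{1+q/4}.$$

Finally, $\|x\|^2/p\to\|D\|_F^2$ in probability. By Markov's inequality, the claim fails with probability at most $\rho+C_q\rho^{-1/2}p^{1-q\eta}+o(1)$. Choose $q>1/\eta$, let $p\to\infty$, and then let $\rho\to0$. ∎

## IV. Smaller Noise Levels

### A. Exhaustive Search

Some noise condition is necessary. For $k>0$, say that $Y$ *admits a sparse fit* if there are $D'\in\mathbb R^{s\times n}$ and a code $a'$ with at most $kp$ nonzero entries such that

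$$\big\|\sqrt Y-|F(\bar x+\hat D'a')|\big\|\le2\sigma\sqrt N.$$

A fit of this kind is what DOLPHIn is designed to find.

**Proposition 8.** *Let $D$ have rank $s$, and let $n\Pr(a_0\ne0)<k<s/2$. For every sufficiently small fixed $\sigma>0$, the probability of a sparse fit tends to one under $P$. It tends to zero under $Q_\nu$, uniformly in $\nu\in[1/2,2]^n$.*

*Proof:* Under $P$, the true pair $(D,a)$ is a fit with high probability, by the law of large numbers.

Now consider $Q_\nu$ with $\sigma\le1$. Constants without subscript do not depend on $\sigma$ or $p$. The density of $w$ is at most $C^N$, and $\|\bar x+w\|\le C\sqrt N$ with probability tending to one. On this event, any fit $x'=\hat D'a'$ has norm at most $C\sqrt N$.

To each $D'$, associate the $2^n$ orthogonal projectors onto the spans of subsets of its atoms. A finite number $C_\sigma$ of dictionaries approximates all such families to accuracy $\sigma/C$. So $x'$ lies within $\sigma\sqrt N$ of one of $C_\sigma2^{np}$ subspaces of dimension at most $kp$. It therefore lies within $2\sigma\sqrt N$ of a fixed net with at most $C_\sigma2^{np}(C/\sigma)^{kp}$ points.

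In real Fourier coordinates, $\bar x+w$ consists of $N'\ge N/2-2$ planar vectors and at most four scalars. For a given net point, the lengths of the planar vectors must lie in a ball of radius $4\sigma\sqrt N$. This ball has volume at most $(C\sigma)^{N'}$. The polar Jacobian is at most $C^N$, by the inequality of arithmetic and geometric means, and the scalars contribute at most $CN^2$.

A union bound gives probability at most $C_\sigma C^N\sigma^{(s/2-k)p}+o(1)$. This tends to zero when $\sigma$ is small. ∎

### B. Low-Degree Polynomials

In the setting of Proposition 8, any algorithm that finds a sparse fit also distinguishes $P$ from the Gaussian textures $Q_\nu$. We show that polynomials of low degree cannot make this distinction.

Let $\xi_1,\dots,\xi_n$ be independent, each distributed according to the Gauss–Hermite quadrature rule with $q=\lceil\sqrt p\rceil$ nodes. We use three classical facts [21]:

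- $|\xi_j|\le2\sqrt q$;
- the moments of order below $2q$ are those of $\mathcal N(0,1)$;
- every even moment is at most the Gaussian one.

For $\kappa\ge0$, put

$$\nu_j=1+\sqrt{\kappa/p}\;\xi_j=1+O(p^{-1/4}). \tag{8}$$

**Theorem 9.** *Assume (2) and $\kappa\ge0$, and let $D$ and $\sigma\ge0$ be arbitrary. There are $c,C,p_0>0$, depending only on $K$ and $n$, such that for $p\ge p_0$, every polynomial $f(Y)$ of degree $d\le cp^{1/4}$ satisfies*

$$\big|\mathbb E_Pf-\mathbb E_\nu\mathbb E_{Q_\nu}f\big|\le C\Big(\frac{d^2}{\sqrt p}+p^{-1/12}\Big)\,\mathbb E_\nu\sqrt{\operatorname{Var}_{Q_\nu}f}.$$

*The same holds for every $\mathcal T_0$-invariant polynomial in $w$ of degree at most $2d$.*

For $d=o(p^{1/4})$, sparsity thus moves no such statistic by more than a vanishing fraction of its standard deviation. This holds even for noiseless data. Such bounds are commonly taken as evidence that noise-tolerant algorithms need superpolynomial time [16], although they do not prove it.

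The proof expands the joint moments of the autocorrelations of the code into diagrams. One diagram does not vanish as $p\to\infty$, and the fluctuation (8) is chosen to cancel it. Appendix B gives the details.

## V. Discussion and Conclusion

We have studied whether a patch dictionary can replace the phases in Fourier phase retrieval. In the model (1)–(2), it cannot once the noise exceeds a constant level. The pattern then carries bounded information beyond the patch covariance, and the centered image is lost even if the dictionary is known. Enlarging the image, which always helps with linear measurements, does not remove this barrier. This answers the first question of [1] negatively for heavy noise, and it quantifies the second.

Several questions remain open. We have not located the critical noise level between Proposition 8 and Theorem 4, and the constant $c_0$ is not optimized. Proposition 8 concerns detection only, not recovery. Our arguments do not cover oversampled patterns, overlapping patches or skewed coefficients. The results of Section III also do not cover the case in which the only noise is additive noise on the intensities.

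Random masks break the invariance on which our proofs rest. The results are therefore consistent with the success of DOLPHIn on coded diffraction patterns. It would be interesting to know how weak a mask can be while still removing the barrier.

## Appendix A: Proof of Proposition 3

All constants in this appendix are absolute.

**Lemma 10.** *There is $\delta\in(0,1/2]$ with the following property. Let $Z=\operatorname{diag}(\beta_k\eta_k)$, where all variables are independent, $\beta_k$ is Bernoulli$(1/2)$, and $\eta_k$ is complex with $\mathbb E\eta_k=0$ and $|\eta_k|\le\delta$. If $M$ is real symmetric with $\|M\|\le1/2$, then*

$$\mathbb E\,|\det(I-ZM)|^{-1/2}\le e^{\Phi(M)}.$$

*Proof:* The matrix $G=M(I-ZM)^{-1}$ satisfies $G^\top=G$ and $\|G\|\le1$. For $0\le t\le1/2$, let $\mathbb E_t$ denote expectation when the $\beta_k$ are Bernoulli$(t)$. Put

$$F_t=|\det(I-ZM)|^{-1/2}e^{(1-2t)\Phi(G)},\qquad\psi(t)=\mathbb E_tF_t.$$

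The claim is that $\psi(1/2)\le\psi(0)$.

Let $\Delta_k$ be the change in $\log F_t$ when $\beta_k$ is switched from $0$ to $1$. Differentiating the product measure (Russo's formula) gives

$$\psi'(t)=-2\,\mathbb E_t[F_t\Phi(G)]+\frac1{1-t}\,\mathbb E_t\Big[F_t\sum_{k:\beta_k=0}\big(\mathbb E_{\eta_k}e^{\Delta_k}-1\big)\Big]. \tag{9}$$

The switch multiplies the determinant by $1-\eta_kG_{kk}$. By the Sherman–Morrison formula, it replaces $G$ by

$$G'_{ij}=G_{ij}+\tau G_{ik}G_{kj},\qquad\tau=\frac{\eta_k}{1-\eta_kG_{kk}}=\eta_k+O(\delta^2|G_{kk}|).$$

Define

$$A_{ij}=|G_{ij}|^2,\qquad T_{ij}=(2\cdot\mathbf 1_{i=j}+4A_{ij})\overline{G_{ij}},\qquad\lambda_k=(GTG)_{kk},\qquad q_k=\sum_iA_{ik}^2.$$

The rows of the symmetric matrix $A$ sum to at most one, so $\|A\|\le1$ and $q_k\le1$. The absolute row and column sums of $T$ are at most $6$, so $|\lambda_k|\le6$. Moreover,

$$\sum_k|\lambda_k|^2\le\|T\|_F^2\le32\,\Phi(G).$$

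Consequently, $e_k=|G_{kk}|^2+|\lambda_k|^2+q_k$ satisfies

$$e_k\le38,\qquad\sum_ke_k\le33\,\Phi(G). \tag{10}$$

For complex $x,y$, we have $|x+y|^4=|x|^4+4|x|^2\operatorname{Re}(\bar xy)+O(|x|^2|y|^2+|y|^4)$. Applying this, and the corresponding identity for squares, yields

$$\Phi(G')-\Phi(G)=\operatorname{Re}(\tau\lambda_k)+O\big(\delta^2(q_k+(A^3)_{kk}+q_k^2)\big).$$

Since $(A^3)_{kk}\le\|A\|\,q_k$, the error is $O(\delta^2q_k)$. Adding the change in the determinant, we obtain

$$\Delta_k=\operatorname{Re}\Big[\eta_k\Big(\tfrac12G_{kk}+(1-2t)\lambda_k\Big)\Big]+O(\delta^2e_k).$$

When $\beta_k=0$, the matrix $G$ does not involve $\eta_k$. The first term thus has mean zero, and its size is $O(\delta\sqrt{e_k})$. As $e_k$ is bounded, it follows that $\mathbb E_{\eta_k}e^{\Delta_k}-1\le C\delta^2e_k$. By (9) and (10),

$$\psi'(t)\le(-2+66C\delta^2)\,\mathbb E_t[F_t\Phi(G)].$$

This is nonpositive for small $\delta$. ∎

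*Proof of Proposition 3:* Put

$$v_m=\frac{\mathbb Ea_0^{2m}}{(2m-1)!!},\qquad\mu_m=\sum_{l=0}^m\binom ml(-1)^{m-l}v_l.$$

Then $\mu_0=1$, $\mu_1=0$ and $|\mu_m|\le(2K)^m$.

Let $\zeta=0$ with probability $1/2$. Otherwise let $\zeta=6Ke^{i\varphi}$, where $\varphi\in[0,2\pi)$ has density

$$\frac1{2\pi}\Big(1+4\sum_{m\ge2}\frac{\mu_m}{(6K)^m}\cos m\varphi\Big).$$

This function is positive because $4\sum_{m\ge2}3^{-m}<1$. By construction $\mathbb E\zeta^m=\mu_m$, and hence $\mathbb E(1+\zeta)^m=v_m$ for all $m$.

Let $Z$ be diagonal with independent copies of $\zeta$, and put $J=I-(I+M)^{-1}$. We take $c_1=\delta/12$. Since $\|J\|\le2\|M\|$, this ensures $7K\|J\|<1$. We claim that

$$\mathbb E\,e^{t\,a^\top Ja/2}=\mathbb E\det\big(I-t(I+Z)J\big)^{-1/2},\qquad|t|\le1, \tag{11}$$

where the root is defined by its power series in $t$. Both sides are analytic on a disc of radius greater than one, the left side by (2). So it suffices to compare Taylor coefficients.

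For a centered Gaussian vector with diagonal covariance $V$ in place of $a$, the left side equals $\det(I-tVJ)^{-1/2}$ near $t=0$. Coefficient by coefficient, this is a polynomial identity in $V$, so it persists for $V=I+Z$. Averaging over $Z$ replaces each Gaussian moment $(2m-1)!!\,V_{kk}^m$ by $\mathbb Ea_0^{2m}$. Odd moments vanish in both models. This proves (11).

Now $\ell_M(a)=\det(I+M)^{-1/2}e^{a^\top Ja/2}$ and $(I-(I+Z)J)(I+M)=I-ZM$. Therefore

$$\mathbb E\,\ell_M(a)=\mathbb E\det(I-ZM)^{-1/2}. \tag{12}$$

Apply Lemma 10 to $\delta Z/(6K)$ and $6KM/\delta$. This gives the proposition with $C_1=(6/\delta)^4$. ∎

## Appendix B: Proof of Theorem 9

Constants here depend only on $K$ and $n$. We take $p$ so large that $\nu\in[1/2,2]^n$.

**Step 1: Reduction to the code.** A polynomial of degree $d$ in $Y$ is a $\mathcal T_0$-invariant polynomial of degree at most $2d$ in $w$. Given such a polynomial $f$, average $f(\pm(\hat Da+\sigma z))$ over $z$ and the sign. The result is a $\mathcal T$-invariant polynomial in $a$. It has the same mean as $f$ in each model, and no larger variance. We may thus assume that $f$ is a $\mathcal T$-invariant polynomial in $a$ of degree at most $2d$.

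**Step 2: Reduction to a norm bound.** Let $\kappa_r$ be the cumulants of $a_0$. They vanish for odd $r$, and $|\kappa_r|\le C^rr!$ by (2). Define the formal series

$$\Psi(y)=\sum_{h,j}\sum_{r\ge4}\frac{\kappa_r}{r!}y_{hj}^r-\frac{\kappa}{8p}\sum_j\Big(\sum_hy_{hj}^2\Big)^2,\qquad\mathcal B=e^\Psi=\sum_{m\ge0}\mathcal B_{2m},$$

where $\mathcal B_{2m}$ is homogeneous of degree $2m$. Note that $\mathcal B_0=1$ and $\mathcal B_2=0$. By (8) and moment matching,

$$\mathbb Ee^{\langle y,a\rangle}=\mathcal B(y)\;\mathbb E_\nu\exp\Big(\frac12\sum_{h,j}\nu_jy_{hj}^2\Big)\qquad\text{up to degree }2d. \tag{13}$$

Equip polynomials with the inner product $\langle f_1,f_2\rangle=f_1(\partial)f_2(0)$. For standard Gaussian $g$, put $f_\nu(y)=\mathbb Ef(\sqrt\nu\,(y+g))$, where $\sqrt\nu$ multiplies coordinate $(h,j)$ by $\sqrt{\nu_j}$.

Gaussian averaging sends Hermite polynomials to monomials isometrically [22]. So the constant term of $f_\nu$ is $\mathbb E_{Q_\nu}f$, and the remaining part has squared norm $\operatorname{Var}_{Q_\nu}f$. Pairing (13) with $f$ gives

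$$\mathbb E_Pf=\mathbb E_\nu\big\langle\mathcal B(\cdot/\sqrt\nu),f_\nu\big\rangle.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T$-invariant polynomials. It fixes $f_\nu$ and commutes with the rescaling by $1/\sqrt\nu$. That rescaling has norm at most $2^m$ in degree $2m$. Hence

$$\big|\mathbb E_Pf-\mathbb E_\nu\mathbb E_{Q_\nu}f\big|\le\Big(\sum_{m=2}^d4^m\|\Pi\mathcal B_{2m}\|^2\Big)^{1/2}\mathbb E_\nu\sqrt{\operatorname{Var}_{Q_\nu}f}. \tag{14}$$

**Step 3: Passing to autocorrelations.** Let $T$ be the symmetric tensor of derivatives of $\mathcal B$ of order $2m$ at zero. Then

$$\|\Pi\mathcal B_{2m}\|^2=\frac{\langle T,\mathbb E[U^{\otimes2m}]\,T\rangle}{(2m)!}.$$

With $W$ from (5), we have $\mathbb EU^{\otimes2m}\preceq\mathbb EW^{\otimes2m}$. Indeed, both matrices are diagonal in the Fourier basis, and the first has entries $0$ and $1$. Where it vanishes, so does the second. Elsewhere the second is a product of even absolute moments of standard Gaussians, and so is at least one.

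For a label $e=(t,j,l)\in H\times[n]^2$, define

$$\nabla_e=p^{-1/2}\sum_h\partial_{h,j}\,\partial_{h+t,l},\qquad\mathsf M_m(e_1,\dots,e_m)=\nabla_{e_1}\cdots\nabla_{e_m}\mathcal B(0).$$

We have $\mathbb EW_{hh'}W_{kk'}=p^{-1}\mathbf 1_{k-h=k'-h'}$. In Wick's formula, each of the $(2m-1)!!$ pairings therefore contributes $\|\mathsf M_m\|^2$, the sum of the squared entries of $\mathsf M_m$. Thus

$$\|\Pi\mathcal B_{2m}\|^2\le\frac{\|\mathsf M_m\|^2}{2^m\,m!}. \tag{15}$$

**Step 4: Connected diagrams.** Regard each $\nabla_{e_i}$ as an edge, and its two derivatives as the ends of that edge. Differentiating $e^\Psi$ gives a sum over partitions of the $2m$ ends into blocks of even size at least four. Each block contributes the corresponding derivative of $\Psi$ at zero. There are two kinds of terms.

- A block of size $r$ contributes $\kappa_r$ if all its ends have the same position $h$ and the same atom index $j$.
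- A block of size four has three additional *split* terms, one for each way of pairing its ends. Such a term contributes $-\kappa/p$ if all atom indices agree and the positions agree within each pair.

The blocks are the vertices of a multigraph with $m$ edges. Let $\mathsf C_m$ be the part of $\mathsf M_m$ that comes from connected multigraphs. Sums over positions factor over components, so

$$\|\mathsf M_m\|\le\sum_{\pi}\prod_{I\in\pi}\|\mathsf C_{|I|}\|, \tag{16}$$

where $\pi$ runs over the partitions of the $m$ edges.

Clearly $\mathsf C_1=0$. For $m=2$ there is a single block. Its unsplit term equals $\kappa\mathbf 1_{t_1=t_2=0}$ when the atom indices agree. This is cancelled exactly by the split term that pairs the two ends of each edge. The other two split terms are $-(\kappa/p)\mathbf 1_{t_1=\pm t_2}$. Hence

$$\|\mathsf C_2\|\le Cp^{-1/2}. \tag{17}$$

In general, consider a connected term with $v\le m/2$ blocks, of which $b$ are split. Replace each split block by two vertices. The new graph has $v+b$ vertices and $c'\le b+1$ components.

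The map from vertex positions to edge lags is a group homomorphism with a kernel of size $p^{c'}$. As a function of the lags, the number of admissible positions therefore has Euclidean norm $p^{(v+b+c')/2}$. Together with the factors $p^{-m/2}$ and $p^{-b}$, this is at most $p^{(v+1-m)/2}$.

There are at most $n^v$ admissible choices of atom indices and $4^v$ choices of splittings. The sum of $\prod_i r_i!$ over all partitions into $v$ blocks, of sizes $r_i$, is $\binom{2m-1}{v-1}(2m)!/v!$. For $m\le\sqrt p$, we conclude that

$$\frac{\|\mathsf C_m\|}{m!}\le C^m\frac{(2m)!}{m!}\sum_{1\le v\le m/2}\frac{p^{(v+1-m)/2}}{v!}\le\sqrt p\,\big(C_2\sqrt m\,p^{-1/4}\big)^m. \tag{18}$$

The last step uses $p^{v/2}/v!\le(e\sqrt p/v)^v\le(2e\sqrt p/m)^{m/2}$.

**Step 5: Summation.** Put $\omega=C_3\max(dp^{-1/4},p^{-1/24})$ with $C_3$ large. Fix $2\le m\le d\le p^{1/4}$, and let $\lambda=\sqrt m/\omega$. By (16) and the exponential formula,

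$$\frac{\|\mathsf M_m\|}{m!}\le\lambda^{-m}\exp\Big(\sum_{l=2}^m\frac{\|\mathsf C_l\|}{l!}\lambda^l\Big).$$

By (17), the term $l=2$ is at most $Cm/(\omega^2\sqrt p)\le m/2$. Let $\alpha=C_2mp^{-1/4}/\omega$, which is at most $1/2$. By (18), the other terms sum to at most

$$\sqrt p\sum_{l=3}^m\alpha^l\Big(\frac lm\Big)^{l/2}\le C\sqrt p\,\alpha^3m^{-3/2}\le\frac{Cm\,p^{-1/8}}{\omega^3}\le\frac m2.$$

Therefore $\|\mathsf M_m\|^2/m!\le(e\omega)^{2m}$, and (15) gives $4^m\|\Pi\mathcal B_{2m}\|^2\le(2e^2\omega^2)^m$.

Choose $c$ and $p_0$ so that $\omega\le1/6$. The square root in (14) is then at most $C\omega^2$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 6

We first show that, for a fixed $D$ satisfying (4) and for $\nu$ as in (8),

$$\operatorname{TV}(P,\mathbb E_\nu Q_\nu)\to0. \tag{19}$$

Let $L'$ be the density of $w$ in the mixture model with respect to $\gamma$. It is $\mathcal T$-invariant, and it suffices to prove that $\|\bar L-L'\|\to0$.

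**High degrees.** Consider the auxiliary model with dictionary $\sqrt2D$ and patch noise covariance $\Sigma-2DD^\top$. This matrix is positive definite because $\|\Gamma\|<1/2$. The auxiliary model has the same $\gamma$, and Lemma 1 holds for it with $2\Gamma$ in place of $\Gamma$, by the same proof.

Let $\tilde w$ come from the auxiliary model, and let $w_0\sim\gamma$ be independent of it. Then $(\tilde w+w_0)/\sqrt2$ has the law of $w$, whatever the law of $a$. So the Hermite components of degree $r$ of $\bar L$ and $L'$ are $2^{-r/2}$ times those of their auxiliary counterparts.

The counterpart of $\bar L$ has bounded norm, by (6) with $16\varepsilon$ in place of $\varepsilon$.

For the counterpart of $L'$, put $\Lambda=\operatorname{diag}(\nu_j-1)$ and let $\Lambda'$ be an independent copy. Given these matrices the codes are Gaussian, so the Gaussian integral behind (12) applies with real $Z$. For large $p$, the squared norm is

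$$\mathbb E\det(I-4\Lambda\Gamma\Lambda'\Gamma)^{-p/2}\le\mathbb E\,e^{4p\|\Gamma\|^2\|\Lambda\|_F\|\Lambda'\|_F}\le\big(\mathbb E\,e^{2\kappa\|\Gamma\|^2\xi_1^2}\big)^{2n}.$$

Here $2\kappa\|\Gamma\|^2\le6\sqrt\varepsilon\le1/4$, and the even moments of $\xi_1$ are at most Gaussian. This norm is thus bounded as well.

It follows that $\|L'\|$ is bounded, and that the part of $\bar L-L'$ of degree above $2d$ has norm $O(2^{-d})$, uniformly for large $p$.

**Low degrees.** Fix $d$, and let $f$ be the part of $\bar L-L'$ of degree at most $2d$. This is a $\mathcal T$-invariant polynomial. Gaussian hypercontractivity [22] gives $\|f\|_{L^4(\gamma)}\le3^d\|f\|$. By Theorem 9,

$$\|f\|^2=\int f\,(\bar L-L')\,d\gamma\le o(1)\Big(\int f^2L'\,d\gamma\Big)^{1/2}\le o(1)\,\|L'\|^{1/2}\,3^d\,\|f\|.$$

So $\|f\|\to0$. Letting $d\to\infty$ afterwards proves (19).

**Averaging over $B$.** We now indicate the dictionary by a superscript. By (19) and dominated convergence, $\mathbb E_BP^{BD}$ is within $o(1)$ of $\mathbb E_\nu\mathbb E_BQ_\nu^{BD}$ in total variation.

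Define $A_\nu=(D\operatorname{diag}(\nu)D^\top)^{1/2}(DD^\top)^{-1/2}$ on the range of $D$, and let $A_\nu$ be the identity on its orthogonal complement. Comparing covariances gives $Q_\nu^{BD}=Q^{BA_\nu D}$. By (8), $A_\nu\to I$ uniformly in $\nu$.

Linear changes of variables act continuously on $L^1$. Since $B$ has a density, the law of $BA_\nu$ converges to that of $B$ in total variation, uniformly in $\nu$. Hence

$$\operatorname{TV}\big(\mathbb E_BP^{BD},\,\mathbb E_BQ^{BD}\big)\to0.$$

The second law depends on $D$ only through $DD^\top$, and so does condition (4) for $BD$. The same argument applied to $D'$, together with the triangle inequality, completes the proof. ∎
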